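# Which Sharpe Ratios Can Be Debiased without a Risk Model?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Debiased inference on the Sharpe ratio of a signal-based portfolio uses a return forecast and an estimated conditional covariance matrix, and requires the product of their errors to be $o(T^{-1/2})$. When risk varies with the features, the second input is hard to supply. Is it needed? We answer this question for IID dates and smooth portfolio rules, when the accuracy of the inputs is known only through mean-square bounds. For the smoothed long-short portfolio the product condition is necessary, even with Gaussian returns, a pooled signal and arbitrarily many assets, provided the features include a continuous state variable and a characteristic not collinear with the forecast. For market timing with zero conditional skewness, a cubed forecast residual replaces the covariance matrix. Timing a single portfolio is the only nontrivial smooth rule for which the matrix can always be dropped. With a fixed number of assets and zero conditional skewness, we obtain the exact minimax constant for every smooth rule when the product error dominates. Finally, Gaussian market timing still needs the product condition for efficiency. In a benchmark case, the best local asymptotic variance rises from $1+\mathrm{SR}^2/2$ to $5/3+\mathrm{SR}^2/2$ when the product is of larger order than $T^{-1/2}$.

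## 1 Introduction

A feature set is valuable to an investor if trading on it earns a high Sharpe ratio. In practice the expected returns implied by the features are estimated, often by machine learning (Gu, Kelly and Xiu, 2020), and the estimation error distorts inference. Barendse and Cheng (2026), henceforth BC, remove the first-order distortion with an orthogonal score in the sense of Chernozhukov et al. (2018). Their correction requires a risk model, that is, an estimate of the conditional covariance matrix of returns. Can a portfolio that uses no risk model be evaluated without one?

Write $r$ and $s$ for the normalized errors of the forecast and the risk model. BC require $\sqrt T r^2\to0$ and $\sqrt T rs\to0$. Their main model has a constant covariance matrix, and there a sample covariance matrix suffices. Their Remark 1 allows the matrix to depend on the features, as it does when characteristics determine factor loadings (Kelly, Pruitt and Su, 2019). The product condition then asks for an accurate estimate of a matrix-valued function of the entire panel. We determine how far this requirement can be relaxed, for IID dates and with no smoothness imposed on the errors of the two inputs.

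The answer depends on the portfolio rule $\omega$ through the curl of the matrix field $\omega\omega'$. When the curl is nonzero, we construct two conditionally Gaussian economies that generate the same data and have Sharpe ratios of order $rs$ apart. Under mild conditions on the features, this covers BC's smoothed long-short portfolio, with constants free of the number of assets. When the curl is zero and returns have no conditional skewness, a cubic score makes the risk model unnecessary. The curl vanishes everywhere only for rules that time one fixed portfolio.

We also obtain exact constants, in models that do not impose a pooled signal. For a fixed number of assets and zero conditional skewness, we find the minimax coefficient on $rs$ when this term dominates. BC's long-short estimator nearly attains it in large cross-sections with closely spaced forecasts. For Gaussian market timing, we find the variance that must be paid when $\sqrt Trs\to\infty$.

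Our analysis uses the structure-agnostic framework of Balakrishnan, Kennedy and Wasserman (2023). The closest general result is that of Jin and Syrgkanis (2025), who prove that first-order debiasing is rate optimal for a broad class of functionals. Their alternatives need not preserve normality or zero skewness, and under either restriction the analogous conclusion fails for market timing. Mackey, Syrgkanis and Zadik (2018) and Jin, Mackey and Syrgkanis (2025) show, in the partially linear model, that the optimality of debiasing depends on the noise distribution. Liu, Mukherjee and Robins (2026) show that rate-optimal debiased estimators can be inadmissible. Here the noise class is held fixed and the targets are classified. To our knowledge, the classification and the exact constants are new.

Several of our tools are classical. Odd powers of residuals are familiar moment functions under symmetry (Newey, 1988). We randomize over a fine partition as in Robins and Ritov (1997), and use duality in the spirit of Donoho and Liu (1991). Ho and Nguyen (2016) study how means and covariances are confounded in Gaussian mixtures. The geometric step in our classification is a convex case of the cylinder theorem of Hartman and Nirenberg (1959), for which we include a short proof.

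Section 2 states the results and Section 3 concludes. All proofs are in the Supplementary Appendix.

As for notation, a prime denotes transpose, $\iota$ is the vector of ones, and $\|\cdot\|$ is the Euclidean norm. Positive constants $c$ and $C$ may change between lines. They depend only on the constants in the assumptions and on the fixed ingredients $h,C_a,\tau$ of the rules below. They do not depend on $T$, nor on $N$ unless $N$ is declared fixed.

## 2 Theory

### 2.1 The return model and the portfolio rules

We observe IID copies $(R_t,Z_t)$, $t=1,\ldots,T$, of a return vector $R\in\mathbb R^N$ and features $Z=(Z^{(1)},\ldots,Z^{(N)})$. The number of assets may depend on $T$. Write
$$R=\mu(Z)+\varepsilon,\qquad E[\varepsilon\mid Z]=0,\qquad E[\varepsilon\varepsilon'\mid Z]=\Sigma(Z).$$
A vector function of $Z$ is *pooled* if its $i$th entry is one common function evaluated at $Z^{(i)}$.

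A portfolio rule is a map $\omega:\mathbb R^N\to\mathbb R^N$ from signals to weights, with Jacobian $J$. Define
$$G(m,\Sigma)=\begin{pmatrix}\omega(m)'m\\ \omega(m)'(mm'+\Sigma)\omega(m)\end{pmatrix},\qquad \theta=E\,G(\mu,\Sigma),\qquad V=\theta_2-\theta_1^2 .$$
As in BC, the target is $\mathrm{SR}=g(\theta)=\theta_1/\sqrt V$. Fix constants $M\ge1$ and $C_0,c_0>0$.

**Assumption 1 (Smooth weights).** The rule is continuously differentiable and, for $m,m+e\in[-2M,2M]^N$,
$$\|\omega(m)\|_\infty\le \frac{C_0}N,\qquad \|J(m)\|_{\rm op}\le \frac{C_0}N,\qquad \|\omega(m+e)-\omega(m)-J(m)e\|_1\le \frac{C_0\|e\|^2}N .$$

For fixed $N$, every $C^2$ rule satisfies this assumption for some $C_0$. The following two families satisfy it uniformly in $N$ (see Lemma S3 for the second).

*Timing rules* have the form $\omega(m)=h(a'm)a$, with a fixed $C^2$ function $h$ and $\|a\|_\infty\le C_a/N$. The *market-timing portfolio* has $h(x)=x$, $a\ge0$ and $a'\iota=1$.

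BC's *smoothed long-short portfolio* is $\omega=(10/N)(p^+-p^-)$, where
$$p_i^+=\Lambda\{(m_i-c_+)/\tau\},\qquad p_i^-=\Lambda\{(c_--m_i)/\tau\}.$$
Here $\Lambda$ is the logistic function, $\tau>0$ is fixed, and the thresholds solve $\iota'p^\pm=N/10$. For this rule we take $N$ to be a multiple of ten.

### 2.2 The forecast and the risk model

The forecast $\hat\mu(\cdot)$ and the risk model $\hat\Sigma(\cdot)$ are treated as given functions, which may change with $T$. Together with a feature law $P_Z^*$, they define a *fitted model* $P^*$, in which $R\mid Z\sim N(\hat\mu,\hat\Sigma)$. Stars mark quantities computed under $P^*$.

**Assumption 2 (Fitted model).** We have $\|\hat\mu\|_\infty\le M$, and $\hat\Sigma$ is positive semidefinite with diagonal entries at most $M^2$. Moreover, $|\theta_1^*|\ge c_0$ and $V^*\ge2c_0$. Some scalar feature $U$ is contained in every $Z^{(i)}$ and is continuously distributed under $P_Z^*$.

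For $r\in(0,1]$, $s\in(0,\infty]$ and $\gamma\in[0,\infty]$, let $\mathcal P(r,s,\gamma)$ contain the laws with $\|\mu\|_\infty\le2M$, $\max_iE[\varepsilon_i^{12}\mid Z]\le(5M)^{12}$ and $V\ge c_0$ that satisfy
$$E\|\mu-\hat\mu\|^2\le Nr^2,\qquad E\|\Sigma-\hat\Sigma\|_{\rm op}^2\le N^2s^2,\qquad \sup_{\|w\|_\infty\le1/N}\big|E[(w'\varepsilon)^3\mid Z]\big|\le\gamma .$$
In BC's notation, $r=r_{\mu,T}/\sqrt N$ and $s=r_{\Sigma,T}/N$. The value $s=\infty$ means that no risk model is available, and we write $\bar s=\min(s,1)$. The parameter $\gamma$ bounds the conditional third moments of diversified portfolios. Conditionally independent idiosyncratic shocks contribute only $O(N^{-2})$ to it.

Let $\mathcal G(r,s)\subset\mathcal P(r,s,0)$ contain the conditionally Gaussian laws with feature law $P_Z^*$ and pooled $\mu-\hat\mu$. Their signals are pooled whenever the forecast is. The minimax risk over a class $\mathcal P$ is
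$$\mathfrak R_T(\mathcal P)=\inf_{\hat S}\sup_{P\in\mathcal P}\big\{E_P(\hat S-\mathrm{SR}(P))^2\big\}^{1/2}.$$

**Remark 1 (Relation to BC's model).** We use moment bounds in place of bounded returns, so that Gaussian laws are included. We also allow pervasive factors. If both covariance matrices have bounded eigenvalues, then $s=O(1/N)$ holds automatically and the product term is $O(r/N)$.

### 2.3 The standard and debiased estimators

Put $u=R-\hat\mu$, $\hat\omega=\omega(\hat\mu)$ and $\hat J=J(\hat\mu)$. The standard score and BC's score are, without centering,
$$\psi^{\rm std}=\begin{pmatrix}\hat\omega'R\\(\hat\omega'R)^2\end{pmatrix},\qquad
\psi^{\rm DB}=\psi^{\rm std}+\begin{pmatrix}\hat\mu'\hat Ju\\ 2(\hat\omega'\hat\mu)\hat\mu'\hat Ju+2\hat\omega'\hat\Sigma\hat Ju\end{pmatrix}.$$
A score with sample mean $\bar\psi$ gives the estimator $\bar\psi_1/\max(\bar\psi_2-\bar\psi_1^2,c_0/2)^{1/2}$. The following benchmark adapts BC's bias calculation to our classes.

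**Proposition 1.** Under Assumptions 1 and 2, the root mean squared errors of the standard and debiased estimators over $\mathcal P(r,s,\infty)$ are at most $C(T^{-1/2}+r)$ and $C(T^{-1/2}+r^2+r\bar s)$, respectively.

### 2.4 Motivating example: two economies with the same returns

The covariance matrix enters the target through $\operatorname{tr}\{A(\mu)\Sigma\}$, where $A=\omega\omega'$. The derivative of $A$ at $m$ in direction $e$ is
$$\dot A_m[e]=\omega(m)\{J(m)e\}'+\{J(m)e\}\omega(m)'.$$
Define the *curl* of the rule by
$$\operatorname{curl}_m(b_1,b_2,v)=b_1'\dot A_m[b_2]v-b_2'\dot A_m[b_1]v .$$
It vanishes for all arguments exactly when the array $\partial_kA_{ij}(m)$ is symmetric in its three indices.

**Example 1 (A quarter turn).** Let $Z\sim P_Z^*$, and let $b_1,b_2,v$ be functions of $Z$ with entries in $[-1,1]$. Draw an independent uniform angle $\zeta$ and set
$$x=b_1\cos\zeta+b_2\sin\zeta,\qquad y=b_2\cos\zeta-b_1\sin\zeta .$$
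For $\rho,\delta\in(0,1/6]$, the economies $Q_+$ and $Q_-$ have returns
$$R=\hat\mu\pm\rho y+\sqrt\delta\,(v+x)f+\xi .$$
Given $(Z,\zeta)$, the factor $f\sim N(0,1)$ and the noise $\xi\sim N(0,\hat\Sigma)$ are independent. The investor knows $\zeta$ and applies the rule to the signal $\hat\mu\pm\rho y$. The econometrician observes $(R,Z)$.

The forecast error $\pm\rho y$ is a quarter turn away from the rotating loading $x$. The two economies differ only in the direction of the turn.

**Proposition 2.** Under Assumptions 1 and 2, the two economies give the same law of $(R,Z,f)$ and the same $\theta_1$, whereas
$$\theta_2(Q_+)-\theta_2(Q_-)=2\rho\delta\,E^*\operatorname{curl}_{\hat\mu}(b_1,b_2,v)+O(\rho^2\delta).$$

Even observing the omitted factor therefore does not help. The proof does not use normality, so bounded shocks with the same first two moments work as well.

### 2.5 A lower bound for all estimators

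The angle in Example 1 can be encoded in the state variable $U$. This turns the example into a finite-sample lower bound.

**Theorem 1 (Necessity of the product condition).** Suppose Assumptions 1 and 2 hold. Let $b_1,b_2,v$ be as in Example 1, with $b_1,b_2$ pooled, and put $\kappa=|E^*\operatorname{curl}_{\hat\mu}(b_1,b_2,v)|$. There is $c>0$ such that the following hold whenever $r\le c\kappa$.

1. For all $N$ and $T$, $\mathfrak R_T(\mathcal G(r,s))\ge c\kappa r\bar s$.
2. If $\widehat{\rm se}_T>0$ and $(\hat S_T-\mathrm{SR})/\widehat{\rm se}_T\rightsquigarrow N(0,1)$ uniformly over $\mathcal G(r,s)$, then $\sup_{P\in\mathcal G(r,s)}P(\widehat{\rm se}_T>L\kappa r\bar s)\to1$ for every fixed $L$.

**Corollary 1 (Long-short portfolios).** Consider the smoothed long-short portfolio under Assumption 2, with a pooled forecast. Suppose there is a pooled characteristic $b$, with entries in $[-1,1]$, such that the cross-sectional covariance matrix of $(\hat\mu_i,b_i)_{i\le N}$ has expected determinant at least $c_0$ under $P_Z^*$. Then, for $r\le c$ and all $s$,
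$$c\,r\bar s\le\mathfrak R_T(\mathcal G(r,s))\le\mathfrak R_T(\mathcal P(r,s,\infty))\le C(T^{-1/2}+r^2+r\bar s).$$
Moreover, an estimator can be uniformly asymptotically standard normal over $\mathcal G(r,s)$, with a standard error that is uniformly $O_P(T^{-1/2})$, only if $\sqrt Tr\bar s\to0$.

Thus BC's product condition cannot be weakened for this portfolio. With no risk model and $T^{-1/2}\le r\le c$, the minimax rate is $r$, which the uncorrected estimator already attains.

### 2.6 A covariance-free estimator for timing rules

Consider a timing rule. Write $\hat m=a'\hat\mu$, and let $\dot h$ be the derivative of $h$. The risk model enters BC's score only through the term $2h(\hat m)\dot h(\hat m)(a'\hat\Sigma a)(a'u)$. The *cubic score* $\psi^{\rm cub}$ replaces this term by
$$\tfrac23\,h(\hat m)\dot h(\hat m)\,(a'u)^3 .$$
Without skewness, the mean of a cubed residual is, to first order, three times the true variance times the forecast error. This is the product that the correction needs.

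**Theorem 2 (Timing without a risk model).** Suppose Assumption 2 holds.

1. For a timing rule, the cubic estimator has root mean squared error at most $C(T^{-1/2}+r^2+\gamma)$ over $\mathcal P(r,\infty,\gamma)$. If $\sqrt T(r^2+\gamma)\to0$, its delta-method $t$-statistic is asymptotically standard normal, uniformly over the laws in this class with $\operatorname{Var}\{\nabla g(\theta)'\psi^{\rm cub}\}\ge c_0$.
2. For the market-timing portfolio and $r^2\le\bar s$,
$$c\min(\gamma,r\bar s)\le\mathfrak R_T(\mathcal P(r,s,\gamma))\le C\{T^{-1/2}+r^2+\min(\gamma,r\bar s)\}.$$

By the second part, the skewness restriction cannot be removed. Market timing needs either a good risk model or little conditional skewness, and one of the two is enough.

### 2.7 Only timing rules can dispense with the risk model

**Theorem 3 (Classification).** Fix $N$ and a $C^2$ rule on $\mathbb R^N$ for which $\omega(m)'m$ is not identically zero. The following are equivalent.

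1. The rule has the form $\omega(m)=h(a'm)a$ for some vector $a$ and function $h$.
2. Its curl vanishes identically.
3. For every $M$, $c_0$ and fitted model satisfying Assumption 2, there is $C$ such that $\mathfrak R_T(\mathcal P(r,\infty,0))\le C(T^{-1/2}+r^2)$ for all $T$ and $r$.

If they fail, some such fitted model has $\mathfrak R_T(\mathcal G(r,\infty))\ge cr$ for all $T$ and all sufficiently small $r$.

For example, timing two assets at once with $\omega(m)=m$ already requires a risk model, although timing either asset alone does not.

### 2.8 The exact minimax constant

Cubic corrections can remove part of the bias for other rules. For a fully symmetric array $S$, let $S[x]$ be the matrix with entries $\sum_kS_{ijk}x_k$, and define
$$\psi^S=\psi^{\rm DB}+\big(0,\ \tfrac13u'S[u]u-\operatorname{tr}(S[u]\hat\Sigma)\big)'.$$
The bias left by the best choice of $S$ is measured by
$$\chi(m)=N^{3/2}\min_S\ \max_{\|x\|\le1,\ \|D\|_{\rm op}\le1}\operatorname{tr}\{(\dot A_m[x]-S[x])D\},$$
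where $D$ is symmetric. This is the distance, in a norm, from $\dot A_m$ to the symmetric arrays. It is continuous in $m$ and is zero exactly where the curl is. BC's score corresponds to $S=0$, which gives $\chi^{\rm DB}(m)=2N^{3/2}\|\omega(m)\|\,\|J(m)\|_{\rm op}$. Let $K$ and $K^{\rm DB}$ be the essential suprema of $\chi(\hat\mu)$ and $\chi^{\rm DB}(\hat\mu)$ under $P_Z^*$.

**Theorem 4 (Exact constant).** Fix $N$, the rule and the fitted model. Suppose Assumptions 1 and 2 hold and $\lambda_{\min}(\hat\Sigma)\ge c_0$. Let $\mathcal P^*$ contain the laws in $\mathcal P(r,s,0)$ with feature law $P_Z^*$. If $s\to0$, $r/s\to0$ and $\sqrt Trs\to\infty$, then
$$\mathfrak R_T(\mathcal P^*)=\left\{\frac{|\theta_1^*|}{2(V^*)^{3/2}}\,K+o(1)\right\}rs .$$
The worst-case root mean squared error of BC's estimator is at most the same expression with $K^{\rm DB}$ in place of $K$.

**Corollary 2.** For the smoothed long-short portfolio, suppose adjacent sorted forecasts differ by at most $\eta$ almost surely. Then, for every integer $1\le j\le N-3$,
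$$K\ge\frac j{j+2}\exp\{-(j+2)\eta/\tau\}\,K^{\rm DB}.$$

The best such factor tends to one as $N\to\infty$ and $\eta/\tau\to0$. In the regime of Theorem 4, even BC's constant is therefore nearly optimal for large cross-sections with closely spaced forecasts.

### 2.9 The efficiency cost for market timing

For market timing, put $\sigma^2=a'\hat\Sigma a$ and
$$v_0=\operatorname{Var}^*\{\nabla g(\theta^*)'\psi^{\rm DB}\},\qquad v_1=\frac23\,\frac{(\theta_1^*)^2\,E^*[\hat m^2\sigma^6]}{(V^*)^3}.$$
The first expression is the one that BC identify as the efficiency bound. Let $\mathcal L$ contain the conditionally Gaussian laws in $\mathcal P(r,s,0)$ with $|dP_Z/dP_Z^*-1|\le T^{-1/4}$. Like the comparison model in BC's efficiency analysis, this class does not impose a pooled signal.

**Theorem 5 (Local minimax variance).** Consider the market-timing portfolio under Assumption 2, with $\sigma^2\ge c_0$. Suppose $\sqrt T\min(r,s)\to\infty$, $\sqrt Tr^2\to0$ and $s\to0$.

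1. If $\sqrt Trs\to0$, then $T\mathfrak R_T(\mathcal L)^2=v_0+o(1)$, and BC's estimator attains this risk.
2. If $\sqrt Trs\to\infty$, then $T\mathfrak R_T(\mathcal L)^2=v_0+v_1+o(1)$, and the cubic estimator attains this risk.
3. If $\liminf\sqrt Trs>0$, then $\liminf\{T\mathfrak R_T(\mathcal L)^2-v_0\}>0$.

In the second case it is optimal to discard the risk model, although it is consistent. For a benchmark, let $|\hat m|$ and $\sigma$ be constant. Then $v_0=1+(\mathrm{SR}^*)^2/2$, the classical formula (Lo, 2002), and $v_1=2/3$. At small Sharpe ratios, an accurate risk model is then worth two-thirds more evaluation dates.

## 3 Conclusion

With feature-dependent risk and only mean-square guarantees on the inputs, BC's product condition has an exact role for both of their portfolios. Under the stated conditions, it is necessary for root-$T$ normal inference on the long-short Sharpe ratio. For Gaussian market timing it is necessary only for efficiency. No nontrivial smooth rule outside the timing family can always dispense with the risk model.

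Our least favorable signals vary rapidly in one state variable, so smoothness restrictions could permit better estimators. The exact constant of Theorem 4 remains open for the smaller Gaussian, pooled class. We have not studied dependent dates or finite-sample coverage.

# Supplementary Appendix

## S1 Proofs

Throughout, $e=\mu-\hat\mu$, $\bar e=\|e\|/\sqrt N\le3M$ and $\Delta=\Sigma-\hat\Sigma$. Section S2 contains three lemmas and the definition of an admissible hidden-state model, which all the lower bounds use.

### S1.1 Proposition 1

Assumption 1 gives $\|\hat\omega\|_1\le C$, $\|\hat Je\|_1+|\hat\omega'e|\le C\bar e$ and $|e'\hat Je|\le C\bar e^2$. The entries of $\Sigma$ are bounded, so $|x'\Sigma y|\le C\|x\|_1\|y\|_1$. Expanding $\omega(\mu)$ around $\hat\mu$ yields
$$\begin{aligned}
\omega(\mu)'\mu&=\hat\omega'\mu+\hat\mu'\hat Je+O(\bar e^2),\\
\{\omega(\mu)'\mu\}^2&=(\hat\omega'\mu)^2+2(\hat\omega'\hat\mu)\hat\mu'\hat Je+O(\bar e^2),\\
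\omega(\mu)'\Sigma\omega(\mu)&=\hat\omega'\Sigma\hat\omega+2\hat\omega'\Sigma\hat Je+O(\bar e^2).
\end{aligned}$$
Since $2\hat\omega'\Delta\hat Je=\operatorname{tr}(\dot A_{\hat\mu}[e]\Delta)$, we obtain
$$E[\psi^{\rm DB}\mid Z]-G(\mu,\Sigma)=\big(0,\,-\operatorname{tr}(\dot A_{\hat\mu}[e]\Delta)\big)'+O(\bar e^2),\tag{S1}$$
$$\|G(\mu,\Sigma)-G(\hat\mu,\hat\Sigma)\|\le C(\bar e+\|\Delta\|_{\rm op}/N).\tag{S2}$$
The trace is at most $C\bar e\|\Delta\|_{\rm op}/N$ in absolute value, and $\|\Delta\|_{\rm op}\le CN$ always holds. By the Cauchy–Schwarz inequality, the debiased score has bias $O(r^2+r\bar s)$. The same expansions give bias $O(r)$ for the standard score.

Note that $\|\hat J'y\|_1\le C\|y\|_\infty$. Each score is thus a polynomial of degree at most two, with bounded coefficients, in a bounded number of forms $w'R$ with $\|w\|_1\le C$. Minkowski's inequality bounds its fourth moment, and Lemma S2 applies. ∎

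### S1.2 Proposition 2

Conditionally on $(Z,f,\xi)$,
$$\sqrt\delta fx\pm\rho y=b_1\operatorname{Re}z_\pm+b_2\operatorname{Im}z_\pm,\qquad z_\pm=(\sqrt\delta f\pm\mathrm i\rho)\exp(\mathrm i\zeta).$$
Both $z_+$ and $z_-$ are uniform on the circle of radius $(\delta f^2+\rho^2)^{1/2}$. Hence the laws of $(R,Z,f)$ agree.

Given $(Z,\zeta)$, the covariance matrix is $\hat\Sigma+\delta(v+x)(v+x)'$. Given $Z$, the vectors $y$ and $-y$ have the same law, so $E\,G(\hat\mu\pm\rho y,\hat\Sigma)$ does not depend on the sign. The first moments therefore agree, and the second moments differ by
$$\delta E\big[\{\omega(\hat\mu+\rho y)'(v+x)\}^2-\{\omega(\hat\mu-\rho y)'(v+x)\}^2\big]
=2\rho\delta\,E\big[(v+x)'\dot A_{\hat\mu}[y](v+x)\big]+O(\rho^2\delta).$$
Terms of odd degree in $(\cos\zeta,\sin\zeta)$ have mean zero. The remaining term in the expectation is $2x'\dot A_{\hat\mu}[y]v$. As $E[xy'\mid Z]=(b_1b_2'-b_2b_1')/2$, its conditional mean is $\operatorname{curl}_{\hat\mu}(b_1,b_2,v)$. ∎

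### S1.3 Theorem 1

*Step 1 (Separation).* In Example 1 take $\rho=r/2$ and $\delta=c_1\bar s$, with $c_1\le1/6$ small. For every $(Z,\zeta)$ we have $\|e\|_\infty\le r$ and $\|\Delta\|_{\rm op}\le6N\delta\le Ns$. Each conditional variance is at most $2M^2$, which gives the twelfth-moment bound. When $\zeta$ is replaced by a function of $U$, the signal error is pooled.

Since $\kappa\le C$, the restriction $r\le c\kappa$ makes $r$ small. For small $c$ and $c_1$, (S2) gives $|\theta_1(Q_\pm)|\ge c_0/2$ and $c_0<V(Q_\pm)\le C$. Both economies are thus admissible for $\mathcal G(r,s)$. On the segment between their moment vectors, $|\partial g/\partial\theta_2|=|\theta_1|/(2V^{3/2})\ge c$. Proposition 2 now gives
$$d_T:=|\mathrm{SR}(Q_+)-\mathrm{SR}(Q_-)|\ge c\rho\delta(2\kappa-C\rho)\ge c\kappa r\bar s .$$
Part 1 follows from Lemma S1.

*Step 2 (Standard errors).* Let $X_\pm=\{\hat S_T-\mathrm{SR}(Q_\pm)\}/\widehat{\rm se}_T$, under the common law of the data in the two economies. For bounded Lipschitz $\phi$, apply Lemma S1 to both $\|\phi\|_\infty+\phi$ and $\|\phi\|_\infty-\phi$, evaluated at the $t$-statistic. This shows that $X_+$ and $X_-$ both converge in law to $N(0,1)$.

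The difference $\arctan X_+-\arctan X_-$ has a nonrandom sign and a mean tending to zero, so it tends to zero in probability. By tightness, $d_T/\widehat{\rm se}_T=|X_+-X_-|\to0$ in probability. Applying Lemma S1 to the indicator of $\{\widehat{\rm se}_T>L\kappa r\bar s\}$ proves part 2. ∎

### S1.4 Corollary 1

Write $\operatorname{var}$ for cross-sectional variance. Take $b_1=\hat\mu/M$ and $b_2=b$, and let $\mathsf d$ be the determinant of their cross-sectional covariance matrix. Then $\mathsf d\le\operatorname{var}(b_1)$ and $E^*\mathsf d\ge c$. Set
$$w=(\hat\omega'b_1)b_2-(\hat\omega'b_2)b_1,\qquad v=w/(2C_0),$$
so that $\|v\|_\infty\le1$. Because $\hat J$ is symmetric, the curl equals $v'\hat Jw$. By Lemma S3, it is at least $c\operatorname{var}(w)$, and $\hat\omega'b_1\ge c\operatorname{var}(b_1)$.

When $\mathsf d>0$, the residual variance of $b_2$ after regression on $(\iota,b_1)$ is $\mathsf d/\operatorname{var}(b_1)$. Hence
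$$\operatorname{var}(w)\ge(\hat\omega'b_1)^2\,\mathsf d/\operatorname{var}(b_1)\ge c\,\mathsf d^2 .$$
Jensen's inequality gives $\kappa\ge c$. The risk bounds follow from Theorem 1 and Proposition 1. If $\sqrt Tr\bar s$ stays away from zero along a subsequence, part 2 of Theorem 1 rules out a uniformly $O_P(T^{-1/2})$ standard error. ∎

### S1.5 Theorem 2

*Step 1 (Upper bounds).* We have
$$E[(a'u)^3\mid Z]=E[(a'\varepsilon)^3\mid Z]+3(a'\Sigma a)(a'e)+(a'e)^3 .$$
The cubic term of the score thus has conditional mean $2\hat\omega'\Sigma\hat Je+O(\gamma+\bar e^2)$, with the true covariance matrix. The trace in (S1) disappears, leaving a bias of $O(r^2+\gamma)$. The twelfth-moment bound gives the score a bounded fourth moment. Lemma S2 proves part 1. Choosing between this estimator and BC's gives the upper bound in part 2.

*Step 2 (Lower bound).* Let $\zeta$ be a fair sign. For a small $c_1\le1/36$, set
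$$\delta=c_1\bar s,\qquad\rho=c_1\min(r,\gamma/\bar s),\qquad k=\rho/\sqrt\delta\le1/6,\qquad q=\tfrac13+\tfrac16\zeta\operatorname{sgn}(\hat m).$$
Given $(Z,\zeta)$, let $f\in\{-1,0,1\}$ have mean $\pm k\zeta$ and second moment $q$. This is possible because $k\le q\le1$. Let $Q_\pm$ have feature law $P_Z^*$ and returns $R=\hat\mu+\sqrt\delta f\iota+\xi$, with $\xi$ as in Example 1. After averaging over $\zeta$, each of the values $1$ and $-1$ has probability $1/6$ under either sign. The observed laws therefore agree.

Here $e=\pm\rho\zeta\iota$ and $\Delta=(\delta q-\rho^2)\iota\iota'$. The third central moment of $f$ is $\pm k\zeta(1-3q+2k^2)$, which is at most $k$ in absolute value. Diversified portfolios thus have third moments at most $\delta^{3/2}k=\rho\delta\le\gamma$ in absolute value. By (S2), both models are admissible for small $c_1$.

The first moments agree by the symmetry of $\zeta$, and
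$$\theta_2(Q_+)-\theta_2(Q_-)=\delta E\big[q\{(\hat m+\rho\zeta)^2-(\hat m-\rho\zeta)^2\}\big]=\tfrac23\rho\delta E^*|\hat m| .$$
Since $E^*|\hat m|\ge\theta_1^*/M\ge c$, the Sharpe ratios differ by at least $c\min(\gamma,r\bar s)$. Lemma S1 completes the proof. ∎

### S1.6 Theorem 3

Statement 1 implies statement 3 by Theorem 2.

*Step 1 (Statement 3 implies statement 2).* Suppose the curl is nonzero at $m_0$ for some $b_1,b_2,v$, which we scale to have entries in $[-1,1]$. Choose $m_1$ with $\omega(m_1)'m_1\ne0$. Let $U$ be uniform on $[0,1]$ and $Z^{(i)}=(U,i)$, so that every vector function of $U$ is pooled. Take $\hat\Sigma=I$, and let $\hat\mu$ equal $m_0$ when $U\le p$ and $m_1$ otherwise.

For small $p>0$, we have $\theta_1^*\ne0$ and $V^*>0$. Both assumptions then hold with suitable constants. Multiplying $v$ by $1\{U\le p\}$ gives $\kappa>0$. Theorem 1 yields the final claim of the theorem, which contradicts statement 3.

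*Step 2 (A convex potential).* Suppose the curl vanishes. By the Poincaré lemma, $A_{ij}=\partial_iF_j$ for a vector field $F$. Since $A$ is symmetric, $F$ is itself a gradient. Thus $\omega\omega'=\nabla^2\Phi$ for a convex function $\Phi$ on $\mathbb R^N$.

We claim that a convex $C^2$ function $\phi$ on $\mathbb R^2$ with everywhere singular Hessian has all its gradients on one line. Otherwise, let $y_1,y_2,y_3$ be noncollinear gradients, and take $y$ inside their triangle. Convexity gives
$$\phi(x)-y'x\ge\max_j(y_j-y)'x-C\longrightarrow\infty\qquad(\|x\|\to\infty).$$
The left side has a minimizer, at which $\nabla\phi=y$. The image of $\nabla\phi$ then has positive area, contrary to Sard's theorem. This proves the claim. In particular, the ranges of all Hessians of $\phi$ lie in a single one-dimensional subspace.

*Step 3 (Statement 2 implies statement 1).* Suppose $\omega(m_0)$ and $\omega(m_1)$ are linearly independent. After a small change in $m_1$, we may assume that $d_1=m_1-m_0$ is not orthogonal to $\omega(m_0)$. Choose $d_2$ orthogonal to $\omega(m_0)$ but not to $\omega(m_1)$.

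The function $\phi(x)=\Phi(m_0+x_1d_1+x_2d_2)$ has Hessian $ww'$, where $w=(\omega'd_1,\omega'd_2)'$. At $x=(0,0)$ we have $w_1\ne0$ and $w_2=0$, while at $x=(1,0)$ we have $w_2\ne0$. This contradicts Step 2.

Hence $\omega(m)=k(m)a$ for a unit vector $a$ and a scalar function $k$. For $b\perp a$, we have $0=\operatorname{curl}_m(a,b,a)=b'\nabla(k^2)(m)$. So $k^2$ is constant on each hyperplane orthogonal to $a$, and by continuity so is $k$. Thus $k(m)=h(a'm)$, where $h(x)=a'\omega(xa)$ is $C^2$. ∎

### S1.7 Theorem 4

*Step 1 (Upper bound).* Fix $\eta\in(0,1)$. By continuity, there is a finitely valued measurable choice $S(m)$ that attains $\chi(m)$ to within $\eta$ on $[-M,M]^N$. Use $\psi^S$ with $S=S(\hat\mu)$. As $\gamma=0$, all conditional third moments of $\varepsilon$ vanish by polarization. The added term therefore has conditional mean $\operatorname{tr}(S[e]\Delta)+e'S[e]e/3$. By (S1),
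$$E[\psi^S\mid Z]-G(\mu,\Sigma)=\big(0,\,-\operatorname{tr}\{(\dot A_{\hat\mu}[e]-S[e])\Delta\}\big)'+O(\bar e^2).$$
The mean absolute value of the trace is at most $(K+\eta)rs$. Both $r^2$ and $T^{-1/2}$ are $o(rs)$, and $\theta\to\theta^*$ uniformly by (S2). Lemma S2, followed by $\eta\to0$, gives the upper bound. Taking $S=0$ gives the claim for BC's estimator.

*Step 2 (Duality).* By continuity, $K=\chi(m_0)$ for some $m_0$ in the support of $\hat\mu$. In the definition of $\chi(m_0)$, replace the maximum over $(x,D)$ by a maximum over probability laws $\nu$ on the product of the two unit balls. The objective is affine and continuous in each of $S$ and $\nu$, and the laws form a compact convex set. The minimax theorem (Sion, 1958) allows us to exchange the two optimizations.

The infimum over $S$ is finite only if the term in $S$ vanishes. Some $\nu$ therefore satisfies
$$E_\nu\operatorname{tr}(\dot A_{m_0}[x]D)=N^{-3/2}K,\qquad E_\nu[(w'x)(w'Dw)]=0\quad\text{for all }w.\tag{S3}$$
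We may take $\nu$ invariant under $(x,D)\mapsto(-x,-D)$, since this map preserves both expressions.

*Step 3 (Two models with the same observed law).* Let $B=\{\|\hat\mu-m_0\|\le\eta\}$ and $p=P_Z^*(B)>0$. Put
$$\rho=r\sqrt{N/p}\;1_B,\qquad\delta=(1-\eta)\,sNp^{-1/2}\,1_B .$$
The hidden state is $\zeta=(x,D)\sim\nu$. Under $Q_\pm$ we prescribe, conditionally on $(Z,\zeta)$,
$$\begin{gathered}Eu=\pm\rho x,\qquad Euu'=\hat\Sigma+\delta D,\\
E(w'u)^3=\pm3\rho(w'x)\,w'(\hat\Sigma+\delta D)w\mp2\rho^3(w'x)^3\quad\text{for all }w.\end{gathered}$$
The third central moments are then zero, and $\Delta=\delta D-\rho^2xx'$.

To realize these moments, let $q(u)$ list the monomials of degree at most three, including the constant. Let $\varphi_Z$ be the $N(0,\hat\Sigma)$ density, and let $d_\pm$ be the prescribed mean of $q$ minus its mean under $\varphi_Z$. Use the density
$$\varphi_Z(u)+1\{\|u\|\le1\}\,q(u)'\Big(\int_{\|z\|\le1}q(z)q(z)'\,dz\Big)^{-1}d_\pm .$$
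It integrates to one and has the prescribed moments. It is nonnegative for large $T$, because $d_\pm\to0$ uniformly and $\varphi_Z$ is uniformly positive on the unit ball. Symmetry and (S3) give $E_\nu d_\pm=0$. The observed law is therefore $P^*$ in both models.

*Step 4 (Separation).* For every state, $\|e\|\le\rho$ and $\|\Delta\|_{\rm op}\le\delta+\rho^2$. Since $r^2=o(s)$, both mean-square constraints hold for large $T$. The remaining constraints hold because the conditional laws approach those of $P^*$ through uniformly small perturbations on the unit ball. Both models are thus admissible.

Terms in $\theta(Q_\pm)$ that do not contain $\delta$ agree by the symmetry of $x$. Hence the first moments agree, and
$$\theta_2(Q_+)-\theta_2(Q_-)=2E\big[\rho\delta\operatorname{tr}(\dot A_{\hat\mu}[x]D)\big]+o(rs)\ge2(1-\eta)(K-\epsilon_\eta)rs+o(rs).$$
Here $\epsilon_\eta\to0$ as $\eta\to0$, by (S3) and the continuity of $\dot A$. Both moment vectors tend to $\theta^*$, where $|\partial g/\partial\theta_2|=|\theta_1^*|/\{2(V^*)^{3/2}\}$. Apply Lemma S1, let $T\to\infty$, and then let $\eta\to0$. ∎

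### S1.8 Corollary 2

Fix a value $m$ of the forecast. We may assume $\omega(m)\neq0$, since otherwise $\chi^{\rm DB}(m)=0$. Put $n=\omega/\|\omega\|$.

By Lemma S3, $J$ is positive semidefinite and equals $\operatorname{diag}(d)$ minus a positive semidefinite matrix of rank at most two, where $d=(10/N)(d^++d^-)$. So $\|J\|_{\rm op}\le\max_id_i$. The logarithm of $\Lambda(1-\Lambda)$ is 1-Lipschitz, which gives $|\log(d_i/d_l)|\le|m_i-m_l|/\tau$.

Take $j+3$ assets that are adjacent in the ranking and include a maximizer of $d_i$. Consider vectors supported on these assets, orthogonal to $n$, and in the kernel of the low-rank matrix. They include $j$ orthonormal vectors $q_1,\ldots,q_j$, and
$$q_l'Jq_l\ge\exp\{-(j+2)\eta/\tau\}\,\|J\|_{\rm op}.$$

For any $S$, average the objective defining $\chi(m)$ over the following feasible pairs $(x,D)$. Give weight $1/(j+2)$ to each $(q_l,\,nq_l'+q_ln')$, and weight $2/(j+2)$ to $(n,\,-\sum_lq_lq_l')$. The terms in $S$ cancel by its symmetry, leaving $2\|\omega\|\sum_lq_l'Jq_l/(j+2)$. This proves the inequality for $\chi(m)$ and $\chi^{\rm DB}(m)$, and hence for their essential suprema. ∎

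### S1.9 Theorem 5

*Step 1 (Expansion of the scores).* Put $X=a'u/\sigma$ and $\Gamma(m,w)=\nabla g(\theta^*)'(m^2,\ m^4+m^2w)'$. Evaluating $\Gamma$ and its partial derivatives at $(\hat m,\sigma^2)$, define the bounded functions
$$\alpha_0=\Gamma-E^*\Gamma,\qquad\alpha_1=\sigma\Gamma_m,\qquad\alpha_2=\sigma^2\Gamma_w,\qquad\alpha_3=\sigma^3\Gamma_{mw}/3 .$$
Let $H_1=X$, $H_2=X^2-1$ and $H_3=X^3-3X$. Direct substitution gives
$$\nabla g(\theta^*)'(\psi^{\rm DB}-\theta^*)=\alpha_0+\alpha_1H_1+\alpha_2H_2,\qquad \nabla g(\theta^*)'(\psi^{\rm cub}-\psi^{\rm DB})=\alpha_3H_3 .$$
The four terms are orthogonal under $P^*$. Thus $v_0=E^*(\alpha_0^2+\alpha_1^2+2\alpha_2^2)$, and the cubic score adds $6E^*\alpha_3^2=v_1$. Both numbers are bounded. They are also bounded away from zero, because $\sigma^2\ge c_0$ and $E^*\hat m^2\ge c_0$.

*Step 2 (Upper bounds).* Under a law in $\mathcal L$, the first two conditional moments of either score are polynomials in $(a'\mu,a'\Sigma a)$ with bounded coefficients. The variance of the linearized estimator thus differs from its value at $P^*$ by $O(r+s+T^{-1/4})$. The bias is $o(T^{-1/2})$ for the cubic score, and also for BC's score in case 1. Lemma S2 gives both upper bounds.

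*Step 3 (A local family).* Consider cases 2 and 3. Put $\delta=c_1s$ for a small $c_1$. Then
$$\frac1{\sqrt T\delta^2}=\frac{\sqrt Tr^2}{c_1^2(\sqrt Trs)^2}\longrightarrow0 .$$
Fix $k_0,k_1>0$ and let $t=(t_0,t_1)\in[-k_0,k_0]\times[-k_1,k_1]$. Under $Q_t$, the features have density $1+t_0\alpha_0/\sqrt T$ relative to $P_Z^*$, the state $\zeta$ is a fair sign, and $X\mid Z,\zeta$ is normal with mean and variance
$$\nu_\zeta=\frac{t_0\alpha_1+2t_1\alpha_3\zeta/\delta}{\sqrt T},\qquad\varsigma_\zeta=1+\delta\zeta+\frac{2t_0\alpha_2}{\sqrt T}.$$
Set $\beta=\hat\Sigma a/\sigma$ and $R=\hat\mu+\beta X+W$, where $W\mid Z,\zeta,X\sim N(0,\hat\Sigma-\beta\beta')$. Then $\|\beta\|_\infty\le M$, $a'W=0$, $e=\nu_\zeta\beta$ and $\Delta=(\varsigma_\zeta-1)\beta\beta'$. For large $T$, every $Q_t$ is admissible for $\mathcal L$, provided $k_1<c\liminf\sqrt Trs$ for a sufficiently small $c$.

*Step 4 (Information and sensitivity).* For a smooth function $F(\nu,\varsigma)$, let $\bar F=\frac12\sum_{\zeta=\pm1}F(\nu_\zeta,\varsigma_\zeta)$. Evaluating derivatives of $F$ at $(\nu_\zeta,\varsigma_\zeta)$,
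$$\sqrt T\,\partial_{t_0}\bar F=\tfrac12\sum_{\zeta=\pm1}(\alpha_1F_\nu+2\alpha_2F_\varsigma),\qquad
\sqrt T\,\partial_{t_1}\bar F=\alpha_3\int_{-1}^1\Big(F_{\nu\varsigma}+\frac{2t_1\alpha_3}{\sqrt T\delta^2}F_{\nu\nu}\Big)d\zeta .\tag{S4}$$
Here $(\nu_\zeta,\varsigma_\zeta)\to(0,1)$ uniformly.

First take $F$ to be the normal density. At $(0,1)$, the ratios $F_\nu/F$, $F_\varsigma/F$ and $F_{\nu\varsigma}/F$ equal $H_1$, $H_2/2$ and $H_3/2$. Including the feature density, the two likelihood scores multiplied by $\sqrt T$ therefore approach $\alpha_0+\alpha_1H_1+\alpha_2H_2$ and $\alpha_3H_3$. The squares of the expressions in (S4), divided by $\bar F$, are eventually bounded by $C\exp(-X^2/4)$. By dominated convergence, the information matrix of the $T$ observations is $\operatorname{diag}(v_0,v_1)+o(1)$, uniformly in $t$.

Next take $F=\Gamma(\hat m+\sigma\nu,\sigma^2\varsigma)$. At $(0,1)$ we have $F_\nu=\alpha_1$, $F_\varsigma=\alpha_2$ and $F_{\nu\varsigma}=3\alpha_3$. Also, $\theta(Q_t)-\theta^*\to0$, and (S4) applied to each moment shows that $\sqrt T\nabla_t\theta(Q_t)$ is bounded. Including the derivative of the feature density, we obtain, uniformly in $t$,
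$$\sqrt T\,\nabla_t\mathrm{SR}(Q_t)=(v_0,v_1)'+o(1).$$

*Step 5 (The information bound).* The van Trees inequality (Gill and Levit, 1995) applies to a smooth family and a smooth prior density that vanishes on the boundary. It bounds the Bayes mean squared error below by $\bar d'(\bar I+I_{\rm prior})^{-1}\bar d$. Here $\bar d$ and $\bar I$ are the prior means of the target's gradient and of the information matrix.

Use independent priors $k_j^{-1}\cos^2\{\pi t_j/(2k_j)\}$, which have information $\pi^2/k_j^2$. By Lemma S1, the risk of an estimator at each $Q_t$ is at most its worst-case risk over $\mathcal L$. Hence
$$T\mathfrak R_T(\mathcal L)^2\ge\frac{v_0^2}{v_0+\pi^2/k_0^2}+\frac{v_1^2}{v_1+\pi^2/k_1^2}+o(1).$$
Letting $k_0\to\infty$ proves case 3. In case 2 we may also let $k_1\to\infty$. In case 1, set $t_1=0$ and apply the same argument to $t_0$ alone, which does not use the limit of $\sqrt T\delta^2$. ∎

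## S2 Intermediate lemmas

A *hidden-state model* $Q$ consists of a feature law under which $U$ is continuous, a state $\zeta$ independent of $Z$, and a law of $R$ given $(Z,\zeta)$ with bounded first two moments. We compute $\theta(Q)$, $V(Q)$ and $\mathrm{SR}(Q)$ from the mean and covariance matrix given $(Z,\zeta)$. The sample $\mathcal D$ contains only $T$ copies of $(R,Z)$.

For a step function $F$, let $P^F$ be the ordinary law obtained by setting $\zeta=F(U)$. Call $Q$ *admissible* for a class $\mathcal P$ if $V(Q)>c_0$ and every $P^F$ with $V(P^F)\ge c_0$ lies in $\mathcal P$.

**Lemma S1 (Hidden states).** Let $Q$ be admissible for $\mathcal P$, and let $\ell(\mathcal D,x)\ge0$ be measurable and continuous in $x$. Then
$$E_Q\,\ell(\mathcal D,\mathrm{SR}(Q))\le\sup_{P\in\mathcal P}E_P\,\ell(\mathcal D,\mathrm{SR}(P)).$$
If two admissible models have the same observed law, then $\mathfrak R_T(\mathcal P)$ is at least half the distance between their Sharpe ratios.

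*Proof.* By truncation, we may assume that $\ell$ is bounded. Fix $T$. Split the range of $U$ into $L$ cells of equal probability, and draw the values of $F$ independently from the law of $\zeta$. Then $\theta(P^F)$ has mean $\theta(Q)$ and is a sum of $L$ independent terms of size $O(1/L)$. As $L\to\infty$, we therefore have $\mathrm{SR}(P^F)\to\mathrm{SR}(Q)$ in probability, and $P^F\in\mathcal P$ with probability tending to one.

Draw $\mathcal D$ from $P^F$. Whenever a date falls in a cell already visited, redraw its return with a fresh state. The modified sample has exactly the law generated by $Q$, and it differs from $\mathcal D$ with probability at most $T^2/L$. By continuity and dominated convergence,
$$E\big[\ell(\mathcal D,\mathrm{SR}(P^F))\,1\{P^F\in\mathcal P\}\big]\longrightarrow E_Q\,\ell(\mathcal D,\mathrm{SR}(Q)).$$
The left side is bounded by the stated supremum. The last claim follows from squared loss and the triangle inequality in $L_2$. ∎

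**Lemma S2 (From scores to Sharpe ratios).** Suppose $\|\theta\|\le C$, $V\ge c_0$ and $E\|\psi\|^4\le C$, and put $b=E\psi-\theta$. The associated estimator has root mean squared error
$$\big[T^{-1}\operatorname{Var}\{\nabla g(\theta)'\psi\}+\{\nabla g(\theta)'b\}^2\big]^{1/2}+O(T^{-1}+\|b\|^2).$$
Its delta-method $t$-statistic is uniformly asymptotically standard normal over any class on which $\sqrt T\|b\|\to0$ uniformly and $\operatorname{Var}\{\nabla g(\theta)'\psi\}$ is bounded away from zero.

*Proof.* Let $\tilde g(x)=x_1/\max(x_2-x_1^2,c_0/2)^{1/2}$. For all $x$,
$$|\tilde g(x)-g(\theta)-\nabla g(\theta)'(x-\theta)|\le C\|x-\theta\|^2 .$$
This follows from Taylor's theorem in a fixed neighborhood of $\theta$, and from $|\tilde g(x)|\le C|x_1|$ outside it. As $E\|\bar\psi-\theta\|^4\le C(T^{-2}+\|b\|^4)$, the first claim follows. Bounded fourth moments give Lyapunov's central limit theorem and the consistency of the sample covariance matrix of $\psi$ along every sequence of laws. Slutsky's theorem then gives the second claim. ∎

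**Lemma S3 (The long-short rule).** The smoothed long-short rule satisfies Assumption 1. Its Jacobian is $J=(10/N)(H^++H^-)$, where
$$H^\pm=\operatorname{diag}(d^\pm)-\frac{d^\pm(d^\pm)'}{\iota'd^\pm},\qquad d_i^\pm=\frac{p_i^\pm(1-p_i^\pm)}\tau .$$
For $m\in[-2M,2M]^N$, we have $x'J(m)x\ge c\operatorname{var}(x)$ for all $x$, and $\omega(m)'m\ge c\operatorname{var}(m)$.

*Proof.* The Jacobian and the upper bounds are due to BC, and we recall the calculation. Consider the long leg, as the short leg is symmetric. Differentiating along a direction $x$ gives
$$\dot p_i=d_i(x_i-\dot c_+),\qquad\ddot p_i=d_i(k_i-\ddot c_+),\qquad k_i=(1-2p_i)(x_i-\dot c_+)^2/\tau .$$
Because $\iota'p$ is fixed, $\dot c_+$ and $\ddot c_+$ are the $d$-weighted means of $x$ and $k$. This yields the Jacobian and
$$x'Hx=\min_z\sum_id_i(x_i-z)^2\le\frac{\|x\|^2}{4\tau},\qquad\|\ddot p\|_1\le\frac2\tau\,x'Hx .$$
Assumption 1 follows.

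On the cube, the odds $p_i/(1-p_i)$ differ across assets by a factor of at most $\exp(4M/\tau)$, and the $p_i$ average $1/10$. Hence $d_i\ge c$, which gives $x'Jx\ge c\operatorname{var}(x)$. Finally, $\omega(0)=0$, so $\omega(m)'m=\int_0^1m'J(tm)m\,dt\ge c\operatorname{var}(m)$. ∎
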